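# More Loops, Valid Steps: Self-Iteration Discovers Task Symmetries under Outcome Supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a model to iterate longer can improve its out-of-distribution (OOD) accuracy after its in-distribution (ID) accuracy has stopped changing. The two mechanisms proposed for this need either a hypothesis class that loses its shortcuts or a regularizer that disfavors them. We prove that neither is necessary. We study a *typical interpolator*: a random weight-tied model conditioned on giving the correct final answers on the training inputs.

Our first setting is a residual loop with a learned reversible step and an unrestricted readout. It covers every binary task for which the step family contains a label-preserving step with long orbits. Up to the description length of the step, $k$ loops divide the number of labels needed by $\Theta(k)$. The learned step also becomes label-preserving on most inputs, although no step is supervised. On the same tasks, untied depth and minimum-norm interpolation gain nothing. We extend the analysis to arbitrary distribution shifts and prove extrapolation to longer operands in finite-field multiplication.

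Our second setting is the class of all maps on $n$ points. On a cycle task, we show that $k$ iterations recover up to $n^{1-1/(k-1)}$ held-out points, and that this order is sharp. The previous guarantee for this class covered one point and required $k\ge n-1$.

## 1 Introduction

A looped model applies one block $k$ times and is usually trained on its final answer alone. Xue et al. (2026) found that increasing $k$ during training has an effect that validation does not reveal. Their looped Transformers reach nearly perfect ID accuracy at about two loops, while OOD accuracy keeps rising until about forty.

They propose two mechanisms. In the first, iteration changes the hypothesis class so that its ID minimizers generalize better. This is established in two examples. In the second, the class splits into a transferable part and a shortcut part, and the regularizer is assumed to favor the former. They leave open the case in which shortcuts persist and the regularizer does not discourage them. This case is central for large models, which can memorize their training data at every loop count. It leads to the following question.

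> *If memorization remains available and cheap at every $k$, why should longer training-time reasoning select a better solution? What do its unsupervised intermediate steps compute?*

We answer by measuring the set of solutions. Consider a block that updates a working state and adds a readout of that state to the answer. When the weights are tied, one trajectory shares most of its terms with the trajectories of the states it visits. Suppose the step sends each problem to another problem with the same answer. Then fitting one example also fits about $k$ others, and a comparatively large fraction of readouts fit the data. If the step stays in place or changes the answer, the examples must be fitted separately. As $k$ grows, almost all interpolators therefore use an approximate symmetry of the task as their step.

We prove this for general tasks and step families (Theorems 3.2 and 3.4), and then for general training sets (Theorem 3.5). In our setting the hypothesis class can contain every Boolean function at every $k$, and the minimum-norm solution can be a pure memorizer (Proposition 3.1). The gain is thus not explained by either earlier mechanism.

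We then remove the architecture altogether and return to the unconstrained class of Xue et al. Counting compositional roots gives a sharp threshold for the number of held-out points that $k$ iterations can recover (Theorem 3.7). Logarithmically many iterations handle a constant fraction of the domain.

## 2 Related Work

**Theory of training-time iteration.** Xue et al. (2026) is our starting point. We take from it the question, the compositional-root viewpoint, and the lookup table as a model of shortcuts. Training dynamics have been analyzed for particular tasks: in-context regression (Gatmiry et al., 2024), graph traversal (Ran-Milo et al., 2026), and graph connectivity, where more training loops widen the range of successful test depths (H. Yang et al., 2026). Joshi et al. (2025) bound the sample complexity of iterated predictors through the complexity of the base class. Such bounds are uninformative when that class contains a full table. C. Yang et al. (2026) show that simplicity bias can select OOD shortcuts and obtain invariance by restricting the context. Here the invariance is learned.

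**Typical interpolators.** Sampling parameters conditioned on zero training error is an established model of overparameterized learning (Valle-Pérez et al., 2019; Buzaglo et al., 2024). The passage from prior mass to error on a random split is the standard PAC-Bayesian argument (McAllester, 1999). Our contribution concerns how iteration changes the mass of each kind of solution.

**Learning with symmetries.** Averaging over a known group can multiply the effective sample size by the size of the group (Bietti et al., 2021; Tahmasebi and Jegelka, 2023). Van der Wilk et al. (2018) proposed selecting an averaging operator by marginal likelihood, which is the closest earlier idea to ours. Soleymani et al. (2026) give an efficient algorithm for learning an unknown invariance subgroup. We show that a loop performs both the averaging and the selection, with guarantees in terms of $k$ and under distribution shift.

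**Compositional roots.** Roots of a given permutation are well understood (Wilf, 1986; Leaños et al., 2012). We need to count arbitrary maps whose $k$-th iterate is only partly prescribed.

## 3 Typical Interpolators Turn Self-Iteration into OOD Gains

**Notation.** The input set $\mathcal X$ has $n$ elements, and $z$ is the target. The ID and OOD distributions are uniform on $P\subseteq\mathcal X$ and $Q=\mathcal X\setminus P$. Their 0–1 losses are $L_P$ and $L_Q$, with loss zero on an empty set.

A *typical interpolator* is a draw from a prior $\mu$ on blocks, conditioned on $L_P=0$ after $k$ iterations. The prior does not depend on $k$. Since the ID loss is always zero, every gain below is invisible in distribution. Unless stated otherwise, $c,C>0$ are absolute constants that may change between lines.

### 3.1 Self-Iteration Selects Valid Steps in a Residual Loop

**A residual loop.** Let $z:\mathcal X\to\{\pm1\}$ be arbitrary. Let $\mathcal S\supseteq\mathcal X$ be a finite state space and $\Gamma$ any family of maps $\mathcal S\to\mathcal S$, called *steps*. For instance, $\Gamma$ may consist of all finite-precision networks of a given size.

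A block consists of a step $\gamma\in\Gamma$ and a readout table $b\in\mathbb R^{\mathcal S}$. It acts by
$$(s,y)\longmapsto(\gamma s,\ y+b(s)).$$
Starting from $(x,0)$, the logit after $k$ loops is
$$F(x)=\sum_{t=0}^{k-1}b(\gamma^tx).$$
The model errs at $x$ if $z(x)F(x)\le0$. Under $\mu$, the step is uniform on $\Gamma$, and the entries of $b$ are independent standard Gaussians, independent of the step. We write $\hat\gamma$ for the step of the typical interpolator. The family is *reversible* if $\mathcal S=\mathcal X$ and all its steps are permutations.

**The hypothesis class, weight decay and depth do not help.**

**Proposition 3.1.** *Let $\Gamma$ be reversible and contain the identity, and let $P,Q\ne\emptyset$. For every $k$:*

1. **(Shortcuts persist)** *The model represents every function $\mathcal X\to\{\pm1\}$.*
2. **(Minimum norm memorizes)** *Every pair $(\gamma,b)$ minimizing $\|b\|_2$ subject to $zF\ge1$ on $P$ has $F=0$ on $Q$.*
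3. **(Untied depth is at chance)** *If each loop has its own independent block, the typical interpolator has $\mathbb E L_Q=1/2$.*

*Proof.* The identity step gives $F=kb$, which proves (1). It also gives the feasible table $b=z\mathbf 1_P/k$. Every reversible step satisfies $\|F\|_2\le k\|b\|_2$. A minimizer thus has $\|F\|_2^2\le|P|$, which proves (2). For (3), fix the steps. Distinct inputs read distinct entries of each table, so their logits are independent centered Gaussians. ∎

**Valid steps.** A step is *valid* if $z$ extends to a labeling of $\mathcal S$ with $z\circ\gamma=z$. A valid step rewrites a problem without changing its answer.

Let $N_k(\gamma)$ be the smallest size of a set of states that every input reaches within at most $k/2$ applications of $\gamma$. We call such states *checkpoints*. In a *random split of rate $p$*, each input lies in $P$ independently with probability $p\in(0,1/2]$.

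**Theorem 3.2.** *Let $z$ and $\Gamma$ be arbitrary, let $\gamma\in\Gamma$ be valid, and put $N=N_k(\gamma)$. Under a random split of rate $p$,*
$$\mathbb E L_Q\le\frac{C}{pn}\Big(N\log\frac{2n}{N}+\log|\Gamma|\Big).$$

The learner pays for the checkpoints of the best valid step, without being told that step. At $k=1$ we have $N=n$, and $N$ is nonincreasing in $k$.

It can decrease exponentially. Suppose the label of a string in $G^T$ depends on its product in a finite group $G$. The step that multiplies the first two symbols has $N_k\le n|G|^{-\lfloor k/2\rfloor}$ for $k<2T$.

Reversible steps cannot shorten or merge problems in this way, so they isolate the effect of weight tying. For them we obtain the sharp order of the sample size and identify the learned computation.

**Assumption 3.3.** $\Gamma$ is reversible and contains a valid step with at most $n/k$ cycles.

Define
$$\varepsilon_k=\frac1k+\frac{\log|\Gamma|}{n},\qquad \operatorname{inv}(\gamma)=\frac{|\{x:z(\gamma x)\ne z(x)\}|}{n}.$$

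**Theorem 3.4.** *Under Assumption 3.3:*

1. **(OOD loss decays with $k$)** *Under a random split of rate $p$, $\ \mathbb EL_Q\le C\varepsilon_k/p$.*
2. **(Intermediate steps become valid)** *Under the same split, $\ \mathbb E\operatorname{inv}(\hat\gamma)\le C\varepsilon_k/p$.*
3. **(The loop count is necessary)** *For every $P$ with $Q\neq\emptyset$, $\ \mathbb EL_Q\ge\frac12-(k-1)|P|/|Q|$.*

For $C\le k\le n/\log|\Gamma|$, the typical interpolator therefore needs $\Theta(n/k)$ labels to reach OOD loss $1/4$. Part 2 describes a change of mechanism. At $k=1$ the labels have no influence on the step, and $\hat\gamma$ is uniform on $\Gamma$. Once $\varepsilon_k\ll p$, the same labels force it to be an approximate symmetry on the whole domain.

**Proof road map.** The proofs are in Appendix A. We bound the probability that a random table fits, given the step. For a valid step, a Gaussian shift and positive association give a lower bound with one factor per checkpoint. For any reversible step, each label change along a cycle prescribes the sign of an increment of $F$. A fifth of these increments can be chosen independent, which gives an upper bound.

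#### 3.1.1 Example: Modular Addition with Unknown Structure

Let $\mathcal X=\mathbb Z_m^2$ with $m\ge3$, and let $z(u,v)=\psi(u+v)$ for any Boolean $\psi$. Let $\Gamma$ consist of all pairs of permutations of the two tokens. The model then has no knowledge of the group law.

The step $(u,v)\mapsto(u+1,v-1)$ is valid and has $m$ cycles. For every $k\le m/\log m$, both the expected OOD loss and the expected fraction of invalid transitions are $O(1/(pk))$. Over this range of $k$, the number of labels needed falls from order $m^2$ to order $m\log m$.

### 3.2 The Gains Persist under Systematic Distribution Shift

A random split is a mild form of shift. We now let $P$ be arbitrary.

On each cycle of a permutation $\gamma$ that meets $P$, list the training labels in cyclic order and count the maximal blocks of equal labels. A constant list has one block. Let $\operatorname{runs}_P(\gamma)$ be the total over these cycles. It is small only if $\gamma$ links many training inputs and rarely links different labels. The identity has $|P|$ runs.

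**Theorem 3.5.** *Under Assumption 3.3, the following hold for every $P$.*

1. **(Which step is learned)** *For $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\operatorname{runs}_P(\hat\gamma)\le C\big(\varepsilon_kn+\log(1/\delta)\big).$$
2. **(Where the model is correct)** *For every valid $\gamma\in\Gamma$ and integer $1\le\tau\le k$,*
$$\mathbb E\big[\,|Q|L_Q\ \big|\ \hat\gamma=\gamma\,\big]\le\big|\{x:\ x,\gamma x,\dots,\gamma^\tau x\notin P\}\big|+Cn\sqrt{\tau/k}.$$

The proof is in Appendix B. The theorem identifies two properties of a shift that together produce hidden gains. The training data must refute invalid steps, and the remaining steps must carry most OOD inputs into the training region quickly. The next example verifies both.

#### 3.2.1 Example: Multiplication beyond the Training Length

Identify the field $\mathbb F=\mathbb F_{2^d}$ with $d$-bit strings through a polynomial basis. Let $\mathcal X=\mathbb F^2$. The target is one bit of the product, $z(u,v)=(-1)^{\psi(uv)}$, where $\psi:\mathbb F\to\mathbb F_2$ is linear and nonzero.

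Let $U$ be the set of strings whose top $j$ bits vanish, and let $P=U\times U$. Every OOD input has an operand longer than any seen in training. A step multiplies each operand by a learned nonzero constant:
$$\Gamma=\{(u,v)\mapsto(\alpha u,\beta v):\ \alpha,\beta\in\mathbb F^\times\}.$$
Only a fraction $1/(2^d-1)$ of these steps are valid.

**Corollary 3.6.** *For every $j\ge1$ there is a constant $C_j$ such that, for all $d>4j$ and $k\le2^{d-1}$,*
$$\mathbb EL_Q\le C_j\,k^{-1/3}.$$

The number of loops needed for a given accuracy does not depend on $d$. By Proposition 3.1, the untied model stays at chance at every depth.

### 3.3 Self-Iterating the Full Hypothesis Class Has a Sharp Capacity

We now drop the residual structure and the restriction on steps. As in Xue et al. (2026), a block is any map $f:\mathcal X\to\mathcal X$, and the predictor is the iterate $f^k$. The prior is uniform on all $n^n$ maps.

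**A task with many cycles.** Fix $\ell\ge2$ and let $n=\ell M$. The target $z$ is a permutation with $M$ cycles of length $\ell$. The set $Q$ contains one point from each of $h$ cycles, where $1\le h\le M/2$. For $\ell=2$ this is a reversal task: some pairs are seen in both directions, and for the others the reverse direction is held out.

At $k=1$ the expected OOD loss is $1-1/n$. For $k\ge3$, define
$$h_k=n^{1-\frac1{k-1}}.$$

**Theorem 3.7.** *There is a constant $C_\ell$ such that, whenever $3\le k\le n^{1/3}$ and $\gcd(k,\ell)=1$:*

1. **(Shortcuts persist)** *Some interpolator errs on more than $h-\ell$ points of $Q$.*
2. **(Recovery below capacity)** $\displaystyle\ \mathbb EL_Q\le C_\ell\Big(\frac h{h_k}+\frac{k\log n}{h}\Big).$
3. **(Failure above capacity)** *If $h\ge2h_k$, then* $\displaystyle\ \mathbb EL_Q\ge1-\frac{C_\ell}{\log(h/h_k)}.$

Take $h=\lfloor n^\alpha\rfloor$ with $0<\alpha<1$, and fix an admissible $k$. The expected OOD loss tends to $0$ if $k>1+1/(1-\alpha)$, and to $1$ if $k<1+1/(1-\alpha)$. For admissible $k\ge1+\log n$, one can hold out $\epsilon n$ points and incur expected OOD loss $O_\ell(\epsilon)+o(1)$.

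Theorem 3.2 of Xue et al. concerns every minimizer on a single long cycle. It recovers one point with $k\ge n-1$. Part 1 shows that no guarantee for every minimizer is possible on our task.

**Proof road map.** The proof is in Appendix C. Closing one more cycle correctly multiplies the number of $k$-th roots by about $n^{1-1/k}$. We bound the incorrect alternatives by encoding their functional graphs without vertex names. Most names can then be recovered by following $k$ edges at a time. The bound is attained by weaving $k$ broken cycles into one chain with a free endpoint, and this competitor determines $h_k$.

## 4 Conclusion and Discussion

Longer training-time reasoning changes how common each kind of solution is, even when it removes none of them. In a residual loop, interpolators whose steps preserve the answer come to dominate, and their trajectories carry supervision to unseen inputs. In the unconstrained class, a similar counting effect has a sharp capacity.

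These results describe typical interpolators and do not show that gradient descent finds them. The residual-loop theorems need an exactly valid step in the family, and the identification of the learned step needs reversibility. We report no experiments. The theory suggests a direct test: when OOD accuracy rises with the training loop count, decoded intermediate states should increasingly be problems with the same answer as the input.

## A Proof of Theorems 3.2 and 3.4

Given $\gamma$, let $w_x(s)$ count the times $t\in\{0,\dots,k-1\}$ with $\gamma^tx=s$. Then $F(x)=\langle w_x,b\rangle$, $w_x\ge0$ and $\|w_x\|\ge\sqrt k$. Unmarked norms are Euclidean.

If $\gamma$ is valid, replacing $b(s)$ by $z(s)b(s)$ preserves the prior and replaces $F$ by $zF$. For a fixed valid step we may therefore assume $z\equiv1$.

### A.1 A lower bound on the mass of valid steps

We use Harris's inequality (Harris, 1960): increasing events of independent real random variables are positively correlated. We also use the following fact for a standard Gaussian vector $b$ and a fixed vector $v$:
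$$\Pr(b+v\in E)\ge\tfrac12\quad\Longrightarrow\quad\Pr(b\in E)\ge\tfrac14e^{-\|v\|^2}.\tag{1}$$
It follows from Cauchy–Schwarz, since the likelihood ratio has second moment $e^{\|v\|^2}$.

**Lemma A.1.** *Let $\gamma$ be valid and $N=N_k(\gamma)$.*

*(a) A random table makes no error on $\mathcal X$ with probability at least $(2n/N)^{-34N}$.*

*(b) If $\gamma$ is reversible and $O$ is one of its cycles, a random table makes no error on $O$ with probability at least $e^{-C(1+|O|/k)}$.*

*Proof.* Assume $z\equiv1$. Let $A$ be a nonempty set of inputs that reach a state $s$ within $k/2$ steps. Let $T=\{\gamma^ts:0\le t<k\}$, and let $O$ be the cycle that $s$ eventually enters. Put
$$u=\frac{\mathbf 1_T}{\sqrt k}+\frac{\mathbf 1_O}{\sqrt{|O|}},\qquad\text{so that }\|u\|\le2.$$

Fix $x\in A$, and suppose $j$ of its $k$ visits fall in $O$. At least $k/2$ visits fall in $T$. States outside $O$ are visited at most once, and states in $O$ at most $1+j/|O|$ times. Hence
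$$\|w_x\|\le\sqrt k+\frac j{\sqrt{|O|}}\le2\langle w_x,u\rangle.\tag{2}$$

(a) Shift $b$ by $\theta u$, where $\theta=\sqrt{8\log(2|A|)}$. By (2), each $x\in A$ is then an error with probability at most $e^{-\theta^2/8}=1/(2|A|)$. A union bound and (1) give
$$\Pr(F>0\text{ on }A)\ge\tfrac14(2|A|)^{-32}\ge(2|A|)^{-34}.$$
Partition $\mathcal X$ into $N$ such sets, one per checkpoint. The corresponding events are increasing in $b$. Harris's inequality and the AM–GM inequality prove (a).

(b) Partition $O$ into at most $1+2|O|/k$ arcs, each with at most $\lfloor k/2\rfloor+1$ points. Let $A$ be one arc and $s$ its last point. For $x=\gamma^{-t}s$ with $0\le t<|A|$,
$$F(x)-F(s)=\sum_{i=1}^tb(\gamma^{-i}s)-\sum_{i=1}^tb(\gamma^{k-i}s).$$
Each sum has at most $k$ terms, all distinct entries of $b$. By Kolmogorov's maximal inequality, its absolute value exceeds $3\sqrt k$ for some $t$ with probability at most $1/9$. By Chebyshev's inequality, $\Pr(F(s)<-2\|w_s\|)\le1/4$.

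Since $\|w_x\|=\|w_s\|$, with probability at least $1/2$ we have $F(x)\ge-8\|w_x\|$ throughout $A$. By (2), shifting by $17u$ then makes $F$ positive on $A$. Thus (1) gives $\Pr(F>0\text{ on }A)\ge c$. Harris's inequality over the arcs proves (b). ∎

### A.2 An upper bound on the mass of any reversible step

**Lemma A.2.** *For every reversible $\gamma$ and every $P$,*
$$\mu(L_P=0\mid\gamma)\le2^{-\operatorname{runs}_P(\gamma)/5}.$$

*Proof.* Different cycles use independent table entries, so consider one cycle with $r\ge1$ runs. If $r=1$, the probability is at most $1/2$.

Otherwise there are $r$ pairs $x,\ x'=\gamma^tx$ of cyclically consecutive training points with different labels. The associated arcs $I=\{x,\dots,\gamma^{t-1}x\}$ are disjoint. Fitting the labels prescribes a strict sign for each increment
$$F(x)-F(x')=\langle\mathbf 1_I-\mathbf 1_{\gamma^kI},\,b\rangle.\tag{3}$$
Each such event has probability at most $1/2$.

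Join two distinct arcs $I,I'$ if $I$ meets $\gamma^kI'$ or $I'$ meets $\gamma^kI$. Increments of unjoined arcs use disjoint table entries. When two arcs meet, one contains the starting point of the other. The families $\{I\}$ and $\{\gamma^kI\}$ each consist of disjoint arcs, so each of the $2r$ starting points accounts for at most one edge.

The graph therefore has average degree at most $4$. By Turán's theorem it has an independent set of size at least $r/5$. The corresponding increments are independent, which proves the bound. ∎

### A.3 From prior mass to OOD loss

Let $K=-\log\mu(\text{no error on }\mathcal X)$. For every $P$ we have $\mu(L_P=0)\ge e^{-K}$. So for every nonnegative function $\Phi$ of the block,
$$\mathbb E[\Phi\mid L_P=0]\le e^K\,\mathbb E_\mu\big[\Phi\,\mathbf 1\{L_P=0\}\big].\tag{4}$$
In Theorem 3.2, Lemma A.1(a) gives $K\le\log|\Gamma|+34N\log(2n/N)$. Under Assumption 3.3, Lemma A.1(b) and independence across cycles give $K\le C\varepsilon_kn$.

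**Theorem 3.2 and Theorem 3.4(1).** A block with $J$ errors on $\mathcal X$ fits a random split with probability at most $e^{-pJ}$. Apply (4) with $\Phi=e^{pJ}$ and average over $P$. For the typical interpolator this gives $\mathbb Ee^{pJ}\le e^K$, and so $\mathbb EJ\le K/p$.

Hoeffding's inequality gives $\Pr(|Q|<n/4)\le e^{-n/8}$. Thus $\mathbb EL_Q\le4K/(pn)+8/n$. The last term is absorbed in both stated bounds.

**Theorem 3.4(2).** We claim that for each fixed $\gamma$,
$$\mathbb E_P\,2^{-\operatorname{runs}_P(\gamma)/5}\le e^{-cpn\operatorname{inv}(\gamma)}.\tag{5}$$
Let $q=\lceil1/p\rceil$. A cycle with $i>0$ invalid transitions consists of $i$ arcs with alternating labels.

- If $i<2q$, the cycle meets $P$ with probability at least $1-e^{-pi}\ge cpi$. It then contributes a run.
- If $i\ge2q$, it contains at least $pi/8$ disjoint stretches of $2q$ arcs. Each stretch contains training points of both labels with probability at least $(1-1/e)^2$. It then contributes a label change.

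So $\operatorname{runs}_P(\gamma)$ dominates a sum of independent indicators of total mean at least $cpn\operatorname{inv}(\gamma)$. This implies (5).

Apply (4) with $\Phi=e^{cpn\operatorname{inv}(\gamma)}$ and average over $P$. Lemma A.2 and (5) give $\mathbb E\Phi\le e^K$. Jensen's inequality finishes the proof.

**Theorem 3.4(3).** Fix $\gamma$. At most $(2k-2)|P|$ points of $Q$ have the form $\gamma^tx$ with $x\in P$ and $|t|<k$. Every other point of $Q$ reads only entries that no training input reads. It is an error with probability $1/2$. ∎

## B Proof of Theorem 3.5 and Corollary 3.6

### B.1 Arbitrary training sets

By (4) and Lemma A.2, $\Pr(\operatorname{runs}_P(\hat\gamma)\ge r)\le e^K2^{-r/5}$. This proves part 1.

For part 2, fix a valid $\gamma$ and assume $z\equiv1$. The conditioned table is independent across cycles. Fix a cycle $O$ meeting $P$, restrict $b$ to $O$, and let $E=\{F>0\text{ on }P\cap O\}$. Put $\tau_O=\min(\tau,|O|)$. Since $\tau\le k$, Lemma A.1(b) gives
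$$K_O:=-\log\Pr(E)\le C|O|/\tau_O.$$

**Step 1: An error requires a large increment.** Let $x\in O\setminus P$ first reach $P$ at $x'=\gamma^tx$, with $t\le\tau_O$. Define
$$\Delta_x=F(x)-F(x'),\qquad v=w_x+w_{x'},\qquad\xi=\langle v,b\rangle/\|v\|.$$
Because $\|w_x\|=\|w_{x'}\|$, the vector $v$ is orthogonal to $w_x-w_{x'}$. Also $\|v\|\ge\sqrt{2k}$.

Condition on the component of $b$ orthogonal to $v$. This fixes $a=|\Delta_x|/\|v\|$ and leaves $\xi$ standard Gaussian. Since $\langle w_y,v\rangle\ge0$ for all $y$, the event $E$ becomes either empty or a half-line $\{\xi>\xi_0\}$. We have
$$2F(x')=\|v\|\xi-\Delta_x,\qquad2F(x)=\|v\|\xi+\Delta_x.$$
The constraint at $x'$ gives $\xi_0\ge-a$, and an error at $x$ requires $\xi\le a$. The conditional error probability is therefore at most $\Pr(\xi\le a\mid\xi>-a)\le2a$. Averaging gives
$$\Pr(F(x)\le0\mid E)\le\sqrt{2/k}\ \,\mathbb E\big[|\Delta_x|\ \big|\ E\big].\tag{6}$$

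**Step 2: Increments stay small after conditioning.** By the variance inequality of Brascamp and Lieb (1976), a standard Gaussian conditioned on a convex set of positive measure has covariance at most the identity. The set $E$ is convex. With $\bar b=\mathbb E[b\mid E]$ and $I_x=\{x,\dots,\gamma^{t-1}x\}$, identity (3) gives
$$\mathbb E\big[|\Delta_x|\ \big|\ E\big]\le\sqrt{2\tau}+\big|\langle\mathbf 1_{I_x}-\mathbf 1_{\gamma^kI_x},\bar b\rangle\big|.$$
By Jensen's inequality,
$$e^{\|\bar b\|^2}\le\mathbb E\big[e^{\langle\bar b,b\rangle}\mid E\big]\le e^{K_O+\|\bar b\|^2/2},$$
so $\|\bar b\|^2\le2K_O$.

Each state lies in at most $\tau_O$ of the arcs $I_x$, and in at most $\tau_O$ of their translates. Summing over the points $x$ of Step 1,
$$\sum_x\mathbb E\big[|\Delta_x|\ \big|\ E\big]\le|O|\sqrt{2\tau}+2\tau_O\sqrt{2|O|K_O}\le C|O|\sqrt\tau.$$
Combine this with (6) and sum over cycles. The remaining points of $Q$ are those counted by the first term of the theorem. ∎

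### B.2 Finite-field multiplication

Here $n=4^d$, and $P$ has density $p=4^{-j}$. The step $(\alpha,\beta)$ is valid if $\alpha\beta=1$. For a generator $\alpha$ of $\mathbb F^\times$, the step $(\alpha,\alpha^{-1})$ has $2^d+2\le n/k$ cycles. So Assumption 3.3 holds.

By Theorem 3.5(1), with probability at least $1-1/k$,
$$\operatorname{runs}_P(\hat\gamma)\le Cn/k.\tag{7}$$
Let $\tau=\lceil k^{1/3}\rceil$. By enlarging $C_j$, we may assume $k$ is large in terms of $j$.

**Invalid steps violate (7).** Suppose $\alpha\beta\ne1$. Then $P\cap\gamma^{-1}P=U_1\times U_2$ for subspaces $U_1,U_2$ of codimension at most $2j$. The label changes exactly when $\psi((1+\alpha\beta)uv)=1$.

This bilinear form is nondegenerate on $\mathbb F\times\mathbb F$, so its restriction has rank at least $d-4j\ge1$. A nonzero bilinear form over $\mathbb F_2$ equals $1$ on at least a quarter of all pairs. Hence $\operatorname{runs}_P(\gamma)\ge p^2n/4$.

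**Steps of small order violate (7).** If $\gamma$ has order less than $\tau$, at least $pn/\tau$ cycles meet $P$.

**The remaining steps reach $P$ quickly.** Let $\gamma=(\alpha,\alpha^{-1})$ have order at least $\tau$. Expand $\mathbf 1_P=p\sum_\chi\chi$ over the $1/p$ additive characters that are trivial on $P$.

For $0\le t<t'<\tau$, the linear map $\gamma^t-\gamma^{t'}$ is invertible. So for nontrivial $\chi$, the characters $\chi\circ\gamma^t$ with $t<\tau$ are distinct and hence orthonormal. In $L^2$ of the uniform measure, the triangle inequality gives
$$\Big\|\frac1\tau\sum_{t<\tau}\mathbf 1_P\circ\gamma^t-p\Big\|\le\tau^{-1/2}.$$
Thus at most a fraction $1/(p^2\tau)$ of inputs fail to reach $P$ within $\tau$ steps.

Since $|Q|\ge3n/4$, Theorem 3.5(2) yields
$$\mathbb EL_Q\le\frac1k+\frac43\Big(\frac1{p^2\tau}+C\sqrt{\tau/k}\Big)\le C_jk^{-1/3}.\qquad∎$$

## C Proof of Theorem 3.7

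Constants in this appendix may depend on $\ell$. Put
$$\kappa=1-1/k,\qquad\lambda=h/h_k,\qquad\text{so that}\quad\lambda^\kappa=h^\kappa n^{2/k-1}.$$
Each of the $h$ broken cycles is seen in training as a *path* $v_1\to\dots\to v_\ell$ with $v_\ell\in Q$.

For part 1, join these paths in groups of $\ell$ into cycles of length $\ell^2$, and close the leftover paths correctly. The resulting permutation has order coprime to $k$, so it is a $k$-th power. It errs on more than $h-\ell$ points.

For parts 2 and 3 we may assume $n$ is large. Let $Z_j$ count the interpolating maps with exactly $j$ OOD errors, and let $Z=\sum_jZ_j$.

### C.1 Counting roots of correct cycles

Let $r(m)$ be the number of $k$-th roots of a permutation consisting of $m$ cycles of length $\ell$. Every root of a permutation is a permutation, and $Z_0=r(M)$.

**Lemma C.1.** *For $0\le t\le M/2$,*
$$n^{-k}(n/2)^{\kappa t}\le\frac{r(M)}{r(M-t)}\le C^{t+\sqrt n}\,n^{\kappa t}.$$

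*Proof.* Since $\gcd(k,\ell)=1$, one cycle of a root can merge $i$ of the given cycles exactly when $i\mid k$. It can do so in $(i-1)!\,\ell^{i-1}$ ways. This gives the classical formula (see Leaños et al., 2012)
$$\sum_{m\ge0}\frac{r(m)}{\ell^mm!}x^m=\exp\Big(\sum_{i\mid k}\frac{x^i}{\ell i}\Big).\tag{8}$$
Considering the root cycle through a fixed given cycle, with $i=1$ or $i=k$, shows
$$r(m)\ge r(m-1),\qquad r(m)\ge\ell^{k-1}(m-1)\cdots(m-k+1)\,r(m-k).$$
Applying the second inequality $\lfloor t/k\rfloor$ times and the first for the remainder proves the lower bound.

For the upper bound, evaluate (8) at $x=n^{1/k}$. The term $i=k$ equals $M/k$. Since $x^i/i$ is log-convex in $i$, the terms with $i\le k/2$ sum to at most $\frac k2\max(x,2\sqrt n/k)\le C\sqrt n$. Hence
$$r(M)\le C^{\sqrt n}\,\ell^MM!\,(e/n)^{M/k}.$$
For $m\le M$, write $m=ak+\rho$ with $0\le\rho<k$. Keeping one term of the coefficient in (8) gives
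$$r(m)\ge\frac{\ell^mm!}{(\ell k)^aa!\,\ell^\rho\rho!}\ge C^{-\sqrt n}\,\ell^mm!\,(e/n)^{m/k}.$$
Here we used $(\ell k)^aa!\le Cn(n/e)^a$ and $\ell^\rho\rho!\le n^k\le C^{\sqrt n}$. Take $m=M-t$ and divide. ∎

### C.2 Counting incorrect interpolators

**Lemma C.2.** *For $1\le j\le h$,*
$$\frac{Z_j}{Z_0}\le n^kC^j\max(A_j,B_j)^j,\qquad A_j=\lambda^\kappa\Big(\frac hj\Big)^{1/k},\quad B_j=\Big(\frac{\lambda h}j\Big)^{1/2}.$$

*Proof.* Let $f$ be counted by $Z_j$, and put $g=f^k$. Call a path *wrong* if $g(v_\ell)\ne v_1$.

**Step 1: The invariant part.** Let $T$ be the set of points on $g$-cycles of length exactly $\ell$. The maps $f$ and $g$ have the same periodic points, and on them $f$ is a bijection commuting with $g$. Therefore $f$ permutes $T$.

The set $T$ contains the $M-j$ correct cycles and some number $a$ of further cycles. Suppose $s$ wrong paths meet $T$. Each meets it in a final segment, and the further cycles are formed by joining these segments end to start. A cycle made of one segment would be a whole path closed correctly. Hence $2a\le s$.

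We count the choices so far.

- There are at most $h^j/(s!(j-s)!)$ choices of the wrong paths that meet and that avoid $T$.
- There are at most $\ell^s$ choices of segments.
- There are at most $2^ss!/a!$ ways to join the segments into $a$ cycles.
- There are $r(M-j+a)$ choices of $f|_T$.

**Step 2: The structure outside $T$.** At most $\ell j$ points lie outside $T$, all on wrong paths. Each component of the graph of $f$ on these points either contains a cycle or is a tree whose root maps into $T$. Because $T$ is invariant, the part of any path outside $T$ lies in a single component.

Call a tree *anchored* if it contains a point of a path that meets $T$. Its *leader* is the first such path in a fixed ordering of all paths. Different anchored trees have different leaders. Call the other trees *free*, and let $w$ be their number.

A free tree contains a whole path. Since $f^k(v_1)=v_2\notin T$, the walk from $v_1$ to $T$ has more than $k$ edges. Its last $k$ vertices outside $T$ are mapped into $T$ by $g$. Their paths avoid $T$, so these vertices are the held-out endpoints of $k$ distinct paths. Consequently
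$$w\le(j-s)/k\le(j-2a)/k.$$

**Step 3: An encoding.** List the anchored trees in the order of their leaders. Then list the free trees in the order of their attachment points in $T$, and then the components with cycles. Write each component with a cycle as the sequence of trees rooted along that cycle. After ordering children arbitrarily, we obtain a plane forest on at most $\ell j$ vertices.

Erase the vertex names. At each vertex, record its position in its path, whether that path meets $T$, and whether the vertex starts a leader. Also mark the beginning and the kind of each component. There are at most $4^i$ plane forests on $i$ vertices, so there are at most $C^j$ decorated forests.

In addition, record:

- the set of leaders, in at most $2^s$ ways;
- the multiset of attachment points of free trees, in at most $(2n)^w/w!$ ways;
- the names of the starting vertices of paths that avoid $T$, in at most $(j-s)!$ ways.

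Together with Step 1, these data determine $f$. In an anchored tree, the leader's starting vertex has a known distance $t\le(\ell-1)k$ from $T$, and the leader's endpoint $v_\ell\in T$ is known. The attachment point must be
$$(f|_T)^{-((\ell-1)k-t)}(v_\ell).$$
All edges of the unnamed graph are now known. The start of any path meeting $T$ is identified by following $(\ell-1)k$ edges to its named endpoint. Every remaining name is found by following a multiple of $k$ edges from a starting vertex.

**Step 4: Summation.** There are at most $(j+1)^3\le8^j$ triples $(s,a,w)$. Multiplying the counts gives
$$Z_j\le C^j\max_{a,w}\ \frac{h^j\,n^w}{a!\,w!}\ r(M-j+a),$$
where $0\le a\le j/2$ and $0\le w\le(j-2a)/k$. Use $1/i!\le e^jj^{-i}$ for $i=a$ and $i=w$, and apply Lemma C.1:
$$\frac{Z_j}{Z_0}\le n^kC^j\max_{a}\Big(h\,n^{-\kappa}(n/j)^{1/k}\Big)^{j-2a}\Big(\frac{h^2n^{-\kappa}}j\Big)^a.$$
The first base equals $A_j$. The second is at most $B_j^2$, because $n^\kappa\ge h_k$. ∎

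### C.3 Recovery below capacity

Let $J=hL_Q$ be the number of errors of the typical interpolator. We may assume $\lambda\le1$, since part 2 is otherwise trivial.

For $\lambda h\le j\le h$, put $u=\lambda h/j\in[\lambda,1]$. Then
$$A_j=\lambda^{1-2/k}u^{1/k}\le u^\kappa\le u^{1/2}=B_j.$$
Lemma C.2 gives
$$\Pr(J=j)\le Z_j/Z_0\le n^k(C\lambda h/j)^{j/2}.$$
This is at most $2^{-j}$ for $j\ge C'(\lambda h+k\log n)$. Hence $\mathbb EJ\le C'(\lambda h+k\log n)+2$, which proves part 2.

### C.4 Failure above capacity

Let $\lambda\ge2$. Then $h\ge\sqrt n$, so the factors $n^k$ and $C^{\sqrt n}$ can be absorbed into $C^h$. We have $A_j,B_j\le\lambda^\kappa h/j$ and $(h/j)^j\le e^h$. Lemma C.2 therefore gives
$$Z_j\le C^h\lambda^{\kappa j}Z_0\qquad(0\le j\le h).\tag{9}$$

For a matching lower bound on $Z$, let $a=\lfloor h/k\rfloor$ and fix $ak$ paths. Partition them into $a$ ordered groups of size $k$, in $(ak)!/a!$ ways. For a group whose $i$-th path is $v_{i,1},\dots,v_{i,\ell}$, let $f$ follow the chain
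$$v_{1,1}\to v_{2,1}\to\dots\to v_{k,1}\to v_{1,2}\to\dots\to v_{k,\ell}.$$
Send its last point to any of the at least $n/2$ points on the other $M-ak$ cycles. On those cycles, choose any root of $z$.

Every such map interpolates, and different choices give different maps. By Lemma C.1,
$$Z\ge\frac{(ak)!}{a!}\Big(\frac n2\Big)^ar(M-ak)\ge C^{-h}\,h^{\kappa h}\,n^{h/k-\kappa h}\,Z_0=C^{-h}\lambda^{\kappa h}Z_0.$$
Together with (9), this yields $\mathbb E\,\lambda^{\kappa(h-J)}\le(h+1)C^h$. Since $\kappa\ge2/3$, Jensen's inequality gives $\mathbb E[h-J]\le Ch/\log\lambda$. This proves part 3. ∎
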